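# Optimal privacy-accuracy trade-offs for anisotropic Langevin dynamics using a capacity bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Anisotropic noise can improve the privacy-accuracy trade-off of Langevin dynamics. Existing designs optimise an upper bound on the privacy risk, which leaves open how much can be gained. We prove a lower bound for every martingale noise, including noise that jumps or depends on the state, the time and the dataset. The bound is the value of a semidefinite program, and a constant covariance attains it asymptotically in the high-privacy regime. It holds for quadratic objectives and, in a large-sample limit, for smooth strongly convex ones. The optimum can fall short of the best Gaussian mechanism, and the worst ratio between the two is exactly a capacity of the Hessian spectrum. At condition number $\chi$ the largest capacity is $1+\frac{\log\chi}{2\pi}$ to within $0.37$. With critically damped momentum it is of order $\sqrt\chi$. Finally, we give one membership attack that exploits this gap against all martingale noises, even those of infinite variance.

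## 1 Introduction

A trained model can reveal whether a given record was used to train it. The usual defence adds noise, either to the final parameters or during training. For noise added at the end, the best Gaussian covariance is known and is nearly optimal among unbiased mechanisms (Nikolov & Tang, 2024). This paper answers the corresponding question for noise added during training.

### 1.1 Motivation

Borovykh, Kantas, Parpas and Pavliotis (2023) study the dynamics
$$dx_t=-\nabla f(x_t,D)\,dt+\Sigma^{1/2}(x_t)\,dW_t. \tag{1}$$
They bound the relative entropy between the laws of $x_t$ on adjacent datasets, and they choose $\Sigma$ by minimising this bound at a fixed trace. They also experiment with noise that depends on the current gradient. They close by speculating that finer tuning of the noise directions would give still better accuracy.

Suppose that a record can move the minimiser in only one direction $u$. Output perturbation then needs noise only along $u$. In (1), noise injected along $u$ does not stay on that line, because its components along the eigenvectors of the Hessian decay at different rates. Components with very different rates carry nearly uncorrelated noise, and an adversary can average them. We show that no tuning prevents this, and we compute what it costs.

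### 1.2 Contribution

We keep the drift in (1) and allow the noise to be any martingale. Privacy is measured on the actual law of the iterate, so the lower bounds cannot be removed by a sharper privacy analysis.

Section 2 identifies the optimal trade-off. Section 3 gives an exact formula for its worst ratio to the best Gaussian mechanism, for every Hessian. Section 4 treats membership attacks and $(\epsilon,\delta)$-differential privacy (DP). Section 5 shows that momentum turns the logarithmic gap into a polynomial one. Section 6 shows that minimising the relative entropy upper bound can be worse than using isotropic noise, by an unbounded factor.

**Related work:** For isotropic noise, time-uniform privacy bounds are due to Chourasia et al. (2021) and Altschuler & Talwar (2022), and exact worst-case bounds for strongly convex losses to Bok et al. (2024). These results fix the noise, whereas we optimise over it.

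The closest lower bound is that of Nikolov & Tang (2024) for unbiased mechanisms. Gaussian output perturbation matches it, so it cannot separate (1) from that mechanism. Do & Alabi (2026) study the associated semidefinite program for output perturbation. Choquette-Choo et al. (2024) separate independent from temporally correlated noise, with the noise isotropic and calibrated to the release of all iterates. To our knowledge, no earlier separation allows an arbitrary covariance and hides the past iterates.

Lemma 2.1 combines known ideas: a symmetric form of the Hammersley–Chapman–Robbins inequality, the covariance domination argument of Edmonds et al. (2020) and Nikolov & Tang, and averaging over datasets as in Bhaskara et al. (2012). The matrix fact behind Theorem 3.1 is a dual form of the Hadamard index studied by Corach & Stojanoff (2001). Theorem 4.1 uses the special-function method of Burkholder (1984). A logarithm of the condition number also governs the path length of gradient flow on quadratics (Gupta et al., 2021).

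**Notation and conventions:** Records come from a finite set $\mathcal Z$. A dataset $D\in\{0,\dots,n\}^{\mathcal Z}$ contains each record at most $n\ge1$ times, and sums over $z\in D$ count multiplicity. Two datasets are adjacent if one is obtained from the other by removing a record.

The matrix $A$ is positive definite, with eigenvalues $a_1,\dots,a_d\in[\kappa,L]$, and $\chi=L/\kappa$. Errors are measured by $\|x\|_G^2=x^TGx$, where $G\succ0$ commutes with $A$. The choice $G=I$ gives the squared distance $|x|^2$, and $G=A$ gives twice the excess loss of a quadratic. We work in a basis in which $A$ and $G$ are diagonal. The entrywise product of matrices is written $\circ$.

The Le Cam divergence of two laws, with densities $p,q$ against a common measure, is
$$\Delta(p,q)=\frac12\int\frac{(p-q)^2}{p+q}.$$
The inequality $(p-q)\log(p/q)\ge 2(p-q)^2/(p+q)$ gives
$$4\Delta(p,q)\le KL(p\|q)+KL(q\|p). \tag{2}$$

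## 2 A lower bound for every martingale noise

Consider first the objective
$$f(x,D)=\tfrac12x^TAx+\sum_{z\in D}g_z^Tx .$$
Its minimiser is $x_*(D)=\sum_{z\in D}u_z$, where $u_z=-A^{-1}g_z$. Put $U=\{u_z:z\in\mathcal Z\}$. The dynamics are
$$dx_t=-\nabla f(x_t,D)\,dt+dM^D_t,\qquad x_0\sim p_0 . \tag{3}$$

A *design* consists of a law $p_0$ with finite second moment and, for each $D$, a càdlàg martingale $M^D$ with $M_0^D=0$ and $\mathbb E|M^D_t|^2<\infty$. The filtration is arbitrary, provided $x_0$ is $\mathcal F_0$-measurable. We write $p_t^D$ for the law of $x_t$.

Two semidefinite programs will appear:
$$\Gamma(U)=\min\{\operatorname{Tr}(GV):\ V\succeq uu^T\ \ \forall u\in U\},$$
$$\Lambda(U)=\min\{\operatorname{Tr}(GV):\ V\succeq uu^T\ \ \forall u\in U,\quad AV+VA\succeq0\}.$$
Among the Gaussian mechanisms $x_*(D)+\mathcal N(0,V)$ with relative entropy at most $\rho$ on adjacent datasets, the least error is $\Gamma(U)/(2\rho)$. The extra constraint in $\Lambda$ is the one imposed by the dynamics.

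The first lemma uses privacy alone. For $0<\tau<1$ put
$$\theta(\tau)=\frac n{n+1}\cdot\frac{1-\tau}{4\tau}.$$

**Lemma 2.1.** *Let $\pi_D$ be laws with finite covariances $V_D$, and suppose that $\Delta(\pi_D,\pi_{D'})\le\tau$ for adjacent datasets. Suppose also that adding the record $z$ shifts the mean by a vector $v_z$ that does not depend on $D$. Then the average of $V_D$ over all datasets is $\succeq\theta(\tau)\,v_zv_z^T$ for every $z$.*

*Proof.* Let $D'$ be $D$ with $z$ added. Let $p,q$ be the two densities and $m$ the midpoint of the two means. For $c\in\mathbb R^d$ put $\psi(x)=c^T(x-m)$. By Cauchy–Schwarz,
$$(c^Tv_z)^2=\Big(\int\psi\,(p-q)\Big)^2\le2\tau\int\psi^2(p+q)=2\tau\,c^T(V_D+V_{D'})c+\tau(c^Tv_z)^2 .$$
Hence $\frac12(V_D+V_{D'})\succeq\frac{1-\tau}{4\tau}v_zv_z^T$. For fixed $z$ there are $n(n+1)^{|\mathcal Z|-1}$ such pairs, and each dataset belongs to at most two of them. Sum over the pairs and divide by $(n+1)^{|\mathcal Z|}$. ∎

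The lower bound needs privacy and accuracy only on a window of times.

**Theorem 2.2.** *Let $t_0,T>0$. Suppose that, for all $t\in[t_0,t_0+T]$ and all adjacent $D,D'$, a design satisfies*
$$\mathbb E\|x_t-x_*(D)\|_G^2\le\mathcal E,\qquad\Delta(p_t^D,p_t^{D'})\le\tau .$$
*Then*
$$\mathcal E\ \ge\ (1-e^{-\kappa t_0})^2\,\frac{2\kappa T}{1+2\kappa T}\ \theta(\tau)\,\Lambda(U).$$

*Proof.* Let $V_t$ and $Q_t$ be the averages over $D$ of $\operatorname{Cov}(x_t)$ and $\mathbb E[M_t^D(M_t^D)^T]$. Put $t_1=t_0+T$ and $\bar V=\frac1T\int_{t_0}^{t_1}V_t\,dt$.

Apply Itô's formula to $(x_t-\mathbb Ex_t)(x_t-\mathbb Ex_t)^T$. The stochastic integrals have mean zero, because $M^D$ is square integrable and $\mathbb E\sup_{s\le t}|x_s|^2<\infty$. This gives
$$V_{t_1}-V_{t_0}+T(A\bar V+\bar VA)=Q_{t_1}-Q_{t_0}\succeq0 .$$
Let $Z=\frac1T\int_0^\infty e^{-As}V_{t_1}e^{-As}ds$. Then $Z\succeq0$ and $AZ+ZA=V_{t_1}/T$, so $Z_{ii}=(V_{t_1})_{ii}/(2a_iT)$. Therefore $V=\bar V+Z$ satisfies
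$$AV+VA\succeq0,\qquad\operatorname{Tr}(GV)\le\Big(1+\frac1{2\kappa T}\Big)\mathcal E .$$

Adding $z$ shifts the mean of $x_t$ by $(I-e^{-At})u_z$. Let $J$ be the average of $I-e^{-At}$ over the window. Lemma 2.1 and Jensen's inequality in $t$ give
$$V\succeq\bar V\succeq\theta(\tau)\,Ju_zu_z^TJ .$$
Since $J$ commutes with $A$, the matrix $J^{-1}VJ^{-1}/\theta(\tau)$ is feasible for $\Lambda(U)$. The diagonal entries of $J$ are at least $1-e^{-\kappa t_0}$, and the claim follows. ∎

Call a design *$\rho$-private* if $\limsup_{t\to\infty}KL(p_t^D\|p_t^{D'})\le\rho$ for every ordered adjacent pair. Its *error* is $\max_D\limsup_{t\to\infty}\mathbb E\|x_t-x_*(D)\|_G^2$. Let $\mathcal E^*(\rho)$ be the infimum of the error over all $\rho$-private designs.

**Corollary 2.3.** *For $0<\rho<2$,*
$$\frac n{n+1}\Big(1-\frac\rho2\Big)\frac{\Lambda(U)}{2\rho}\ \le\ \mathcal E^*(\rho)\ \le\ \frac{\Lambda(U)}{2\rho}. \tag{4}$$
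*The upper bound is approached by (1) with a constant, data-independent $\Sigma\succ0$, and with relative entropy at most $\rho$ at every time $t\ge0$.*

*Proof.* For the lower bound, use (2) and Theorem 2.2, and let $t_0,T\to\infty$ and $\tau\downarrow\rho/2$.

For the upper bound, fix $\eta>0$ and let $V$ be an optimiser for $\Lambda(U)$ plus $\eta I$. Put
$$\beta=\frac{1+\eta}{2\rho},\qquad\Sigma=\beta(AV+VA),\qquad p_0=\mathcal N\big(0,\beta(1+\eta^{-1})V\big).$$
For every dataset, $x_t$ is Gaussian with covariance $V_t=\beta(V+\eta^{-1}e^{-At}Ve^{-At})$. Adjacent means differ by $\pm v$, where $v=u-e^{-At}u$ and $u\in U$. We have
$$vv^T\preceq(1+\eta)uu^T+(1+\eta^{-1})e^{-At}uu^Te^{-At}\preceq2\rho V_t .$$
The relative entropy is therefore $\frac12v^TV_t^{-1}v\le\rho$. The error is $\beta\operatorname{Tr}(GV)$, which tends to $\Lambda(U)/(2\rho)$ as $\eta\to0$. ∎

Thus, for small $\rho$ and large $n$, nothing is gained from jumps or from dependence on the state, the time or the data. The same holds locally for general losses, where records may also change the Hessian.

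**Assumption 1.** The objective is $f_N(x,D)=F(x)+\frac1N\sum_{z\in D}\ell_z(x)$. The function $F$ is $C^2$, has Hessian between $\kappa I$ and $LI$, and is minimised at $0$. Each $\ell_z$ is convex and $C^2$ with bounded Hessian.

Here $F$ stands for the average loss of $N$ records that are held fixed, and the design may depend on it.

**Proposition 2.4.** *Under Assumption 1, let $A$ be the Hessian of $F$ at $0$ and let $g_z=\nabla\ell_z(0)$. Let $\mathcal E_N^*(\rho)$ be the optimal error of (3) with objective $f_N$, where $0<\rho<2$. Then the lower and upper limits of $N^2\mathcal E_N^*(\rho)$ as $N\to\infty$ both lie between the bounds in (4).*

Appendix A.1 contains the proof.

## 3 The gap to the Gaussian mechanism

Define
$$S_{ij}=\frac{2\sqrt{a_ia_j}}{a_i+a_j}. \tag{5}$$
This is the Gram matrix of the unit vectors $\sqrt{2a_i}\,e^{-a_it}$ in $L^2(0,\infty)$. The equation $AV+VA=\Sigma$ says that $V=S\circ P$, where $P_{ij}=\Sigma_{ij}/(2\sqrt{a_ia_j})$. Hence $\Lambda=\Lambda_S$, where
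$$\Lambda_S(U)=\min\{\operatorname{Tr}(GV):\ V=S\circ P,\ P\succeq0,\ V\succeq uu^T\ \ \forall u\in U\}.$$
The *capacity* of $S$ is the reciprocal of its least energy over probability vectors:
$$\frac1{\operatorname{Cap}(S)}=\min\Big\{\nu^TS\nu:\ \nu_i\ge0,\ \sum_i\nu_i=1\Big\}.$$
It lies in $[1,d]$. For (5) it measures the number of distinct time scales in the dynamics. Fix a minimiser $\nu$ and let $w$ be the unit vector with entries $w_i=\sqrt{\nu_i}$.

**Theorem 3.1.** *Let $S$ be any positive semidefinite matrix with unit diagonal and nonnegative entries. For every $U$,*
$$\Gamma(U)\le\Lambda_S(U)\le\operatorname{Cap}(S)\,\Gamma(U).$$
*The second inequality is an equality for $U=\{G^{-1/2}w\}$.*

*Proof.* The first inequality is immediate. Conjugation by the diagonal matrix $G^{1/2}$ preserves the set $\{S\circ P:P\succeq0\}$, so we may take $G=I$. Write $C=\operatorname{Cap}(S)$, and note that $\operatorname{Tr}(S\circ P)=\operatorname{Tr}P$.

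*The extremal direction.* Let $E$ be the support of $\nu$. First-order optimality gives $(S\nu)_i=1/C$ for $i\in E$. For every $h\in\mathbb R^d$,
$$\sum_{i,j}S_{ij}w_iw_jh_ih_j\le\sum_{i,j\in E}S_{ij}\,\frac{\nu_jh_i^2+\nu_ih_j^2}2\le\frac{|h|^2}C. \tag{6}$$
If $V=S\circ P\succeq ww^T$ with $P\succeq0$, then
$$1\le w^TVw=\operatorname{Tr}\big((S\circ ww^T)P\big)\le\operatorname{Tr}(V)/C .$$
So $\Lambda_S(\{w\})\ge C$, while $\Gamma(\{w\})=1$.

*The upper bound.* Let $u$ be a unit vector. Let $P$ and $Y$ range over the positive semidefinite matrices of trace $C$ and $1$, respectively. By the minimax theorem,
$$\max_P\lambda_{\min}(S\circ P-uu^T)=\min_Y\big\{C\lambda_{\max}(S\circ Y)-u^TYu\big\}. \tag{7}$$
Let $y$ be a top unit eigenvector of $Y$, with eigenvalue $\lambda$. Since $Y\succeq\lambda yy^T$, the Schur product theorem gives $S\circ Y\succeq\lambda\,S\circ yy^T$. Testing on $y$,
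$$\lambda_{\max}(S\circ Y)\ge\lambda\sum_{i,j}S_{ij}y_i^2y_j^2\ge\frac\lambda C\ge\frac{u^TYu}C .$$
So (7) is nonnegative, and some $P_u\succeq0$ of trace $C$ satisfies $S\circ P_u\succeq uu^T$.

Now let $\sum_k\lambda_ky_ky_k^T$ be the spectral decomposition of an optimiser for $\Gamma(U)$. Then $P=\sum_k\lambda_kP_{y_k}$ is feasible for $\Lambda_S(U)$ and has trace $C\,\Gamma(U)$. ∎

**Proposition 3.2.** *Let $C(\chi)$ be the supremum of the capacity of (5) over all dimensions and all spectra in $[\kappa,L]$. Then*
$$\Big|C(\chi)-1-\frac{\log\chi}{2\pi}\Big|\le1-\frac2\pi<0.37 .$$

Appendix A.2 contains the proof. The best Langevin design can therefore lose an unbounded factor to output perturbation, but the loss grows slowly. It is below $3.6$ whenever $\chi\le10^6$.

### 3.1 Comparison with isotropic noise

Take $G=A$, and call $2\rho$ times the error the *cost*. Isotropic noise has stationary covariance proportional to $A^{-1}$, so its cost is $d\max_{u\in U}u^TAu$. The statements below hold up to the factor $\frac n{n+1}(1-\frac\rho2)$ in (4).

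Suppose first that $U$ is a single vector. The best Gaussian mechanism then improves on isotropic Langevin dynamics by the factor $d$. For the vector in Theorem 3.1, the best design improves on it by only $d/\operatorname{Cap}(S)$. If $a_i=9^i$, then $S_{ij}\le2\cdot3^{-|i-j|}$ off the diagonal and every row sum is at most $3$. So $\operatorname{Cap}(S)\ge d/3$, and no noise gains more than a factor $3$ in any dimension, although only one direction needs hiding.

Next consider least squares, $f=\frac12|Bx-b|^2$, with public $B$ and private labels $b_z\in\{0,\dots,n\}$. The rows of $B$ are $-g_z^T$, so $A=\sum_zg_zg_z^T$. The leverages $h_z=g_z^TA^{-1}g_z$ sum to $d$. Every feasible $V$ satisfies
$$\operatorname{Tr}(AV)=\sum_zg_z^TVg_z\ge\sum_zh_z^2,$$
while isotropic noise costs $d\max_zh_z$. When the leverages are equal, isotropic noise is therefore optimal, whatever the condition number.

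## 4 From capacity to privacy risk

### 4.1 Membership attacks

The advantage of a test is its true positive rate minus its false positive rate. A bound on the mean squared error says little about heavy-tailed noise. The next result needs only first moments, and its attack needs no knowledge of the noise.

**Theorem 4.1.** *Let $S$ be given by (5), and let $D,D'$ satisfy $x_*(D)-x_*(D')=w$. In (3), assume only that $x_0$ and the martingales are integrable. Suppose that $\limsup_t\mathbb E|x_t-x_*|\le\mathcal E_1$ on both datasets. Let $\mathrm{Adv}_t$ be the advantage of the test that answers $D$ when $w^T(x_t-x_*(D'))>\frac12$. Then*
$$\liminf_{T\to\infty}\frac1T\int_0^T\mathrm{Adv}_t\,dt\ \ge\ 1-\frac{16\,\mathcal E_1}{\sqrt{\operatorname{Cap}(S)}} .$$

For comparison, adding Gaussian noise along $w$ to the minimiser, with mean error $\mathcal E_1$, limits every test to advantage $1/(\pi\mathcal E_1)$. In the range $1\ll\mathcal E_1\ll\sqrt{\operatorname{Cap}(S)}$, that mechanism hides the record almost perfectly and every equally accurate design reveals it.

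*Proof.* Put $C=\operatorname{Cap}(S)$, $c=\sqrt C\,w$ and $q(h)=|h|^2-(c^Th)^2$. Applying (6) to the vector with entries $e^{-a_is}h_i/\sqrt{2a_i}$ gives
$$\int_s^\infty q(e^{-At}h)\,dt\ge0\qquad\text{for all }s\ge0,\ h\in\mathbb R^d . \tag{8}$$
Let $H(x)=|x|^2$ for $|x|\le1$ and $H(x)=2|x|-1$ otherwise. Define
$$\Psi(x)=2H(x)-\min\{1,\ |x|^2+(c^Tx)^2\},\qquad\phi(x)=\int_0^\infty\Psi(e^{-At}x)\,dt .$$
Both functions are Lipschitz and vanish at $0$. Moreover,
$$\Psi(x)\le4|x|-\mathbf 1\{|c^Tx|\ge1\}. \tag{9}$$

We claim that $\phi$ is convex. Take second derivatives along a line with direction $h$, in the sense of distributions. The function $H$ is convex, and $\partial_h^2H\ge2|h|^2\,\mathbf 1\{|x|<1\}$. The second term of $\Psi$ equals $(1-|x|^2-(c^Tx)^2)_+-1$. Its kinks are convex, and it is constant outside the unit ball. Its second derivative is therefore at least $-2(|h|^2+(c^Th)^2)\mathbf 1\{|x|<1\}$. Hence $\partial_h^2\Psi\ge2q(h)\mathbf 1\{|x|<1\}$, and Fubini's theorem gives
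$$\partial_h^2\phi(x)\ge2\int_0^\infty q(e^{-At}h)\,\mathbf 1\{|e^{-At}x|<1\}\,dt .$$
Since $|e^{-At}x|$ is nonincreasing, the indicator selects a half-line of times. The integral is nonnegative by (8), which proves the claim.

Fix either dataset and put $X_t=2(x_t-x_*)/\sqrt C$. Then $\sup_t\mathbb E|X_t|<\infty$ and $\mathbb E[X_{t+r}\mid\mathcal F_t]=e^{-Ar}X_t$. By Jensen's inequality,
$$\mathbb E\phi(X_{t+r})\ge\mathbb E\phi(e^{-Ar}X_t)=\mathbb E\phi(X_t)-\int_0^r\mathbb E\Psi(e^{-As}X_t)\,ds .$$
Integrate over $t\in[0,T]$, divide by $r$, and let $r\to0$. This yields
$$\int_0^T\mathbb E\Psi(X_t)\,dt\ge-2\sup_t\mathbb E|\phi(X_t)| .$$
Together with (9), it shows that
$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb P\big(|w^T(x_t-x_*)|\ge\tfrac12\big)\,dt\le\frac{8\mathcal E_1}{\sqrt C}.$$
The test can err only on this event. Adding the bounds for the two datasets completes the proof. ∎

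### 4.2 $(\epsilon,\delta)$-differential privacy

**Corollary 4.2.** *Let $\epsilon>0$ and $0\le\delta<1$. If $x_t$ is $(\epsilon,\delta)$-DP for all large $t$, then the error of the design is at least*
$$\frac n{n+1}\cdot\frac{(1-\delta)\,\Lambda(U)}{4\,(\sinh^2(\epsilon/2)+\delta)} .$$

*Proof.* Let $p,q$ be adjacent densities, $r=|p-q|/(p+q)$ and $h=\tanh(\epsilon/2)$. Then $r^2\le h^2+(1+h)(r-h)_+$, and
$$(p+q)(r-h)_+=(1-h)\big[(p-e^\epsilon q)_++(q-e^\epsilon p)_+\big].$$
Each term in the bracket has integral at most $\delta$, so $\Delta(p,q)\le h^2+(1-h^2)\delta$. Apply Theorem 2.2 and let $t_0,T\to\infty$. ∎

## 5 Discussion on what influences the gap

Other gradient methods change only the matrix $S$. Consider the momentum dynamics with friction $\gamma>0$, where only $x_t$ is released:
$$dx_t=v_t\,dt,\qquad dv_t=-\gamma v_t\,dt-\nabla f(x_t,D)\,dt+dM_t^D . \tag{10}$$
Consider also gradient descent with step size $0<\alpha<2/L$ and square-integrable martingale differences $\xi_k^D$:
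$$x_{k+1}=x_k-\alpha\nabla f(x_k,D)+\xi^D_{k+1}. \tag{11}$$
As before, $f$ is quadratic and the initial law is common to all datasets.

**Proposition 5.1.** *The bounds (4) hold for (10) and (11), with $\Lambda$ replaced by $\Lambda_{S^\gamma}$ and $\Lambda_{S^\alpha}$, respectively. Here*
$$S^\gamma_{ij}=\frac{4\gamma^2\sqrt{a_ia_j}}{(a_i-a_j)^2+2\gamma^2(a_i+a_j)},$$
*and $S^\alpha$ is (5) with each $a_i$ replaced by $a_i/(2-\alpha a_i)$. Theorem 3.1 applies to both matrices. For $\gamma=2\sqrt\kappa$, the supremum of $\operatorname{Cap}(S^\gamma)$ over all dimensions and spectra in $[\kappa,L]$ lies between $\frac{\sqrt\chi-1}{2\pi}$ and $2\sqrt\chi$.*

Appendix A.3 contains the proof.

**Momentum.** The critical friction $\gamma=2\sqrt\kappa$ gives the accelerated rate of convergence. The modes then oscillate, and they decorrelate once their frequencies differ by more than about $\gamma$. At $\chi=10^6$ the worst gap to the Gaussian mechanism exceeds $158$, against less than $3.6$ without momentum.

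**Step size and batch size.** The map $a\mapsto a/(2-\alpha a)$ increases the ratios between eigenvalues. Hence $S^\alpha\le S$ entrywise, and a positive step size can only raise the capacity. Unbiased minibatch noise is a martingale difference, so the lower bound covers every batch size, with or without added noise.

**Methods outside the bound.** The martingale property is essential. Draw one Gaussian vector $\xi$ and run $\dot x=-\nabla f(x,D)+A\xi$ from $0$, as in objective perturbation (Chaudhuri et al., 2011). The whole path is a function of $x_*(D)+\xi$, so this method attains $\Gamma(U)/(2\rho)$ and is private at all times. Our lower bounds also do not cover averaged iterates, or a burst of noise just before a single release time fixed in advance.

## 6 A worked example

Take $d=2$, $A=G=\operatorname{diag}(1,\chi)$, and a single record with $g=(1,\sqrt\chi)$. Then $\Gamma=2$, and isotropic noise costs $4$. The direction is the extremal one of Theorem 3.1, with $\nu=(\frac12,\frac12)$. Hence $\Lambda=4(1+\chi)/(1+\sqrt\chi)^2$.

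For constant $\Sigma$ the stationary error is $\frac12\operatorname{Tr}\Sigma$, which is proportional to the accuracy measure in Section 6.1.1 of Borovykh et al. Their rule minimises $g^T\Sigma^{-1}g$ over diagonal $\Sigma$ of fixed trace, and so gives $\Sigma_{ii}\propto|g_i|$. A diagonal $\Sigma$ has stationary covariance $V_{ii}=\Sigma_{ii}/(2a_i)$. The cost of the rule is therefore
$$\operatorname{Tr}(AV)\,u^TV^{-1}u=\operatorname{Tr}(\Sigma)\sum_i\frac{g_i^2}{a_i\Sigma_{ii}}=2+\sqrt\chi+\frac1{\sqrt\chi}.$$

| Cost | $\chi=10$ | $\chi=100$ | $\chi=10^4$ |
|---|---|---|---|
| Best Gaussian mechanism | 2 | 2 | 2 |
| Best constant covariance | 2.54 | 3.34 | 3.92 |
| Isotropic noise | 4 | 4 | 4 |
| Minimiser of the upper bound | 5.48 | 12.10 | 102.01 |

## 7 Conclusion

In the high-privacy regime, the best noise for Langevin dynamics is a constant covariance given by a semidefinite program. Its worst ratio to the best Gaussian mechanism is the capacity of the Hessian spectrum, which can be of order $\log\chi$ without momentum and $\sqrt\chi$ with it. For non-quadratic losses our characterisation is local and asymptotic in the sample size. We do not know whether the gap stays logarithmic outside that regime.

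## References

Altschuler, J. M. and Talwar, K. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. *NeurIPS*, 2022.

Bhaskara, A., Dadush, D., Krishnaswamy, R., and Talwar, K. Unconditional differentially private mechanisms for linear queries. *STOC*, 2012.

Bok, J., Su, W., and Altschuler, J. M. Shifted interpolation for differential privacy. arXiv:2403.00278, 2024.

Borovykh, A., Kantas, N., Parpas, P., and Pavliotis, G. Privacy risk for anisotropic Langevin dynamics using relative entropy bounds. arXiv:2302.00766, 2023.

Burkholder, D. L. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 12, 1984.

Chaudhuri, K., Monteleoni, C., and Sarwate, A. D. Differentially private empirical risk minimization. *JMLR*, 12, 2011.

Choquette-Choo, C. A., Dvijotham, K., Pillutla, K., Ganesh, A., Steinke, T., and Thakurta, A. Correlated noise provably beats independent noise for differentially private learning. *ICLR*, 2024.

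Chourasia, R., Ye, J., and Shokri, R. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. *NeurIPS*, 2021.

Corach, G. and Stojanoff, D. Index of Hadamard multiplication by positive matrices II. *Linear Algebra and its Applications*, 2001. arXiv:math/9911152.

Do, T. and Alabi, D. Diffusion sensitivity geometry and strong duality for optimal privacy-utility tradeoffs. arXiv:2610.28991, 2026.

Edmonds, A., Nikolov, A., and Ullman, J. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

Gupta, C., Balakrishnan, S., and Ramdas, A. Path length bounds for gradient descent and flow. *JMLR*, 22, 2021.

Lehec, J. Representation formula for the entropy and functional inequalities. *Annales de l'IHP, Probabilités et Statistiques*, 49, 2013.

Nikolov, A. and Tang, H. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*, 2024.

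## A Proofs and auxiliary results

### A.1 Proof of Proposition 2.4

Rescale by $y=Nx$. The drift becomes $-b_N(y,D)$, where
$$b_N(y,D)=N\nabla F(y/N)+\sum_{z\in D}\nabla\ell_z(y/N).$$
These maps are $\kappa$-strongly monotone and Lipschitz, uniformly in $N$. They converge locally uniformly to $A(y-m_D)$, where $m_D=\sum_{z\in D}u_z$. Since they have uniform linear growth, there is a sequence $\eta_N\to0$ such that
$$|b_N(y,D)-A(y-m_D)|\le\eta_N(1+|y|^2)\qquad\text{for all }y,D. \tag{12}$$
Strong monotonicity shows that the rescaled minimisers converge to $m_D$.

*Lower bound.* Consider $\rho$-private designs whose rescaled errors tend to a finite limit $B$ along a subsequence. For each $N$, choose a window of length $N$ so late that the rescaled error and the relative entropy exceed their upper limits by at most $1/N$ on it. Let $\pi^N_D$ be the average of the law of $y_t$ over this window.

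These laws have bounded second moments, so they converge weakly to laws $\pi_D$ along a further subsequence. By Fatou's lemma, $\int\|y-m_D\|_G^2\,d\pi_D\le B$. The divergence $\Delta$ is an $f$-divergence, so it is jointly convex and weakly lower semicontinuous. By (2), $\Delta(\pi_D,\pi_{D'})\le\rho/2$ for adjacent datasets.

Let $\phi$ be convex and $C^2$ with bounded gradient. In Itô's formula for $\phi(y_t)$, the second-order and jump terms are nonnegative, and the stochastic integral has mean zero. Also, $\mathbb E\phi(y_t)$ is bounded at both ends of the window, uniformly in $N$. Hence
$$\int\langle b_N(y,D),\nabla\phi(y)\rangle\,d\pi_D^N\ge-O(1/N).$$
By (12) and the bound on second moments, we can pass to the limit:
$$\int\langle A(y-m_D),\nabla\phi(y)\rangle\,d\pi_D\ge0 .$$
Linear functions $\phi$ show that $\pi_D$ has mean $m_D$. Next take $\phi(y)=R\sqrt{R^2+(c^T(y-m_D))^2}$ and let $R\to\infty$. Dominated convergence gives $c^TAV_Dc\ge0$ for all $c$, where $V_D$ is the covariance of $\pi_D$. Thus $AV_D+V_DA\succeq0$.

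By Lemma 2.1, the average of the matrices $V_D/\theta(\rho/2)$ is feasible for $\Lambda(U)$. Therefore $B\ge\theta(\rho/2)\Lambda(U)$, which is the lower bound in (4).

*Upper bound.* Choose $V\succ0$ such that $\Sigma=AV+VA\succ0$ and $\frac12u^TV^{-1}u<\rho$ for all $u\in U$. We can do this with $\operatorname{Tr}(GV)$ arbitrarily close to $\Lambda(U)/(2\rho)$. Start at $0$ and use the rescaled noise $\Sigma^{1/2}dW_t$.

Strong monotonicity bounds the fourth moments of $y_t$, uniformly in $t$ and $N$. By (12), $y_t$ is then within $O(\eta_N)$ in $L^2$ of the solution of the linear equation with the same noise, uniformly in $t$. So the rescaled error tends to $\operatorname{Tr}(GV)$.

It remains to check privacy. Let $y,y'$ solve the equations for adjacent $D,D'$ with the same Brownian motion. Put $u=m_{D'}-m_D$ and $\xi=y'-y$. The process $\xi$ is differentiable, and $\dot\xi=-A(\xi-u)+O(\eta_N)$ in $L^2$. Hence both $\xi_s-u$ and $\dot\xi_s$ are $O(\eta_N+e^{-\kappa s})$ in $L^2$.

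We interpolate between the two processes, in the spirit of Bok et al. (2024). Fix $t$, and for $s\le t$ set
$$K_s=Ve^{-A(t-s)}V^{-1},\qquad\tilde y_s=y'_s-K_s\xi_s .$$
Then $\tilde y_0=0$ and $\tilde y_t=y_t$. The process $\tilde y$ solves the equation for $D'$ with the additional adapted drift
$$\zeta_s=b_N(\tilde y_s,D')-b_N(y'_s,D')-\dot K_s\xi_s-K_s\dot\xi_s .$$
For an adapted drift $\beta$, the law of $W+\int_0^\cdot\beta_s\,ds$ has relative entropy at most $\frac12\mathbb E\int|\beta_s|^2ds$ with respect to Wiener measure (Föllmer's inequality; see Lehec, 2013). The solution of the equation for $D'$ is a measurable function of its driving path. Data processing therefore gives
$$KL(p_t^D\|p_t^{D'})\le\frac12\int_0^t\mathbb E|\Sigma^{-1/2}\zeta_s|^2\,ds .$$

The Lipschitz bound gives $\|\zeta_s\|_{L^2}=O(e^{-\kappa(t-s)})$. Since $AK_s+\dot K_s=\Sigma e^{-A(t-s)}V^{-1}$, (12) also gives
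$$\zeta_s=-\Sigma e^{-A(t-s)}V^{-1}u+O(\eta_N+e^{-\kappa s})\qquad\text{in }L^2 .$$
Use the first estimate for $s\le t-T$ and the second for $s>t-T$. Let $t\to\infty$, then $N\to\infty$, then $T\to\infty$. We obtain
$$\limsup_{N}\limsup_{t}KL(p_t^D\|p_t^{D'})\le\frac12u^TV^{-1}\Big(\int_0^\infty e^{-Ar}\Sigma e^{-Ar}dr\Big)V^{-1}u=\frac12u^TV^{-1}u<\rho .$$
There are finitely many adjacent pairs, so the design is $\rho$-private for all large $N$. ∎

### A.2 Proof of Proposition 3.2

Put $\ell=\log\chi$ and $s=\log(a/\kappa)\in[0,\ell]$. The kernel (5) becomes $k(s-s')$, where $k(s)=1/\cosh(s/2)$. Write
$$I(\mu,\mu')=\iint k(s-s')\,d\mu(s)\,d\mu'(s'),$$
which is a positive semidefinite form. Finitely supported measures are weakly dense, so $1/C(\chi)$ is the infimum of $I(\nu,\nu)$ over all probability measures on $[0,\ell]$.

Differentiation shows that $\int_s^\infty k=2\arcsin k(s)$ for $s\ge0$. In particular $\int_0^\infty k=\pi$. Consider the measures
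$$\mu_\beta=\frac1{2\pi}\mathrm{Leb}_{[0,\ell]}+\beta(\delta_0+\delta_\ell).$$
On $[0,\ell]$ their potentials are
$$k*\mu_\beta(s)=1+r_\beta(s)+r_\beta(\ell-s),\qquad r_\beta=\beta k-\frac1\pi\arcsin k .$$
We use the inequalities $k\le\arcsin k\le\frac\pi2k$.

For $\beta=1/\pi$ the potential is at most $1$, so the energy of $\mu_\beta$ is at most its mass. Normalising gives $C(\chi)\ge\frac\ell{2\pi}+\frac2\pi$.

For $\beta=1/2$ we have $0\le r_\beta\le(\frac12-\frac1\pi)k$ and $r_\beta(0)=0$. The potential is at least $1$. By Cauchy–Schwarz, every probability measure $\nu$ on $[0,\ell]$ satisfies
$$1\le I(\nu,\mu_\beta)^2\le I(\nu,\nu)\,I(\mu_\beta,\mu_\beta).$$
Therefore
$$C(\chi)\le I(\mu_\beta,\mu_\beta)=\frac\ell{2\pi}+1+\frac1\pi\int_0^\ell r_\beta+r_\beta(\ell)\le\frac\ell{2\pi}+2-\frac2\pi .\qquad∎$$

### A.3 Proof of Proposition 5.1

In both dynamics, adding $z$ shifts the mean of the iterate by a vector that does not depend on $D$ and tends to $u_z$. Take a $\rho$-private design with finite error. Average the covariance of the iterate over all datasets and over times up to $T$, and let $V$ be a limit point as $T\to\infty$. Then $\operatorname{Tr}(GV)$ is at most the error, and Lemma 2.1 gives $V\succeq\theta(\rho/2)u_zu_z^T$. For the lower bound, it remains to show that $V=S^\gamma\circ P$ or $V=S^\alpha\circ P$ for some $P\succeq0$.

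*Momentum.* Let $r_i$ solve $r_i''+\gamma r_i'+a_ir_i=0$, with $r_i(0)=0$ and $r_i'(0)=1$. The noise contributes
$$\int_0^tr_i(t-s)^2\,d(Q_s)_{ii}\qquad\text{and}\qquad\int_0^tr_i'(t-s)^2\,d(Q_s)_{ii}$$
to the averaged variances of the $i$th position and velocity. The first integral is bounded in $t$, and $r_i^2$ is bounded away from zero on some interval. So the increments of $(Q_s)_{ii}$ over unit intervals are bounded. Since $r_i'$ decays exponentially, the velocity variance is bounded too.

Pass to a subsequence along which three further quantities converge: the averaged position-velocity covariance to $Y$, the averaged velocity covariance to $R$, and $Q_T/T$ to $\Sigma\succeq0$. Itô's formula gives
$$Y+Y^T=0,\qquad R=\gamma Y+VA,\qquad\Sigma=2\gamma R+AY+Y^TA .$$
The symmetric and antisymmetric parts of the middle equation are $2R=AV+VA$ and $2\gamma Y=AV-VA$. Hence
$$\Sigma_{ij}=\Big(\gamma(a_i+a_j)+\frac{(a_i-a_j)^2}{2\gamma}\Big)V_{ij}.$$
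This says that $V=S^\gamma\circ P$, with $P_{ij}=\Sigma_{ij}/(2\gamma\sqrt{a_ia_j})$.

*Gradient descent.* Averaging the covariance recursion gives $\Sigma:=V-(I-\alpha A)V(I-\alpha A)\succeq0$. Put $\tilde a_i=a_i/(2-\alpha a_i)$. Then
$$\Sigma_{ij}=\frac\alpha2(2-\alpha a_i)(2-\alpha a_j)(\tilde a_i+\tilde a_j)V_{ij}.$$
So $V=S^\alpha\circ P$, where $P$ is obtained from $\Sigma$ by a positive diagonal congruence.

*Upper bounds.* In both cases, constant Gaussian noise with covariance $\Sigma$ has the stationary covariance $V$ given by these equations. Taking $P$ to be the all-ones matrix shows that $S^\gamma$ and $S^\alpha$ are positive semidefinite. They have unit diagonal and positive entries, so Theorem 3.1 applies.

Now take $P=(P_*+\eta I)/(2\rho)$, where $P_*$ is optimal for the relevant program, and start from $0$. The iterates are Gaussian, with a common covariance that converges to a positive definite matrix dominating every $u_zu_z^T/(2\rho)$. The design is thus $\rho$-private, and letting $\eta\to0$ gives the upper bound in (4).

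*The capacity with momentum.* Put $\omega=\sqrt a$. Then
$$\frac1{S^\gamma(\omega,\omega')}=\frac{(\omega-\omega')^2}{\gamma^2}\cdot\frac{(\omega+\omega')^2}{4\omega\omega'}+\frac{\omega^2+\omega'^2}{2\omega\omega'}\ \ge\ 1+\frac{(\omega-\omega')^2}{\gamma^2}.$$
The uniform law on $[\sqrt\kappa,\sqrt L]$ therefore has energy at most $\pi\gamma/(\sqrt L-\sqrt\kappa)$. Approximating it by finitely supported laws and setting $\gamma=2\sqrt\kappa$ gives the lower bound $(\sqrt\chi-1)/(2\pi)$.

For the upper bound, split $[\sqrt\kappa,\sqrt L]$ into at most $\sqrt\chi$ intervals $I_j$ of length at most $\sqrt\kappa$. Within one interval the ratio $\omega/\omega'$ lies in $[\frac12,2]$, so $1/S^\gamma\le\frac14\cdot\frac98+\frac54<2$. Every probability measure $\nu$ thus has energy at least
$$\frac12\sum_j\nu(I_j)^2\ge\frac1{2\sqrt\chi}.\qquad∎$$
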